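\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\su}{\mathrm{sp}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}

\title{The sharp mean-square speed-up of the two-dimensional randomized Kaczmarz method for linear systems of large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-dimensional randomized Kaczmarz (TRK) method of Li, Xiao and Zhang projects onto two equations at a time, drawn with probability proportional to the squared area spanned by their rows. We determine how many steps of the randomized Kaczmarz (RK) method one TRK step is guaranteed to replace, when the exact mean-square convergence factors are compared on the same consistent system. Over all real or complex matrices of rank at least $50$, the answer is $1+\sqrt3/2\approx1.866$. In particular, the natural value $2$ cannot be guaranteed. The lower bound follows from an inequality between the second-moment operators of the two methods, and explicit square systems show that it is optimal. For rows of equal norm, the version with simple random sampling has the same worst-case speed-up in the limit of large samples. By contrast, the earlier generalized two-subspace method has speed-up at least $2-4/n$ on every matrix of rank $n\ge2$.
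\end{abstract}

\section{Introduction}\label{sec1}
We are concerned with row-action methods for a consistent linear system
\begin{equation}\label{eq:sys}
A\bx=\mathbf b,
\end{equation}
where the complex matrix $A$ has nonzero rows $\ba_1,\dots,\ba_m$ and rank $n\ge2$. All iterations start in the range of $A^*$, so that their limit is $\bx_\star=A^\dagger\mathbf b$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the nonzero eigenvalues of $A^*A/\|A\|_F^2$.

The method of Kaczmarz \cite{K} enforces one equation per step. Strohmer and Vershynin \cite{SV} drew that equation with probability proportional to $\|\ba_i\|_2^2$, and showed that the resulting RK method reduces the mean squared error by a factor of at most $1-\lambda_n$ per step. Needell and Ward \cite{NW} enforced two random equations at once, and Wu \cite{W} extended their scheme to rows of unequal norm (the GTRK method). Li, Xiao and Zhang \cite{LXZ} then proposed the TRK method, in which a pair of rows has probability proportional to
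$$|\ba_i\times\ba_j|^2=\|\ba_i\|_2^2\|\ba_j\|_2^2-|\ba_i\ba_j^*|^2,$$
and the TRKS method, which applies this rule inside a simple random sample of the rows. They proved that their convergence bound for TRK is smaller than $1-\lambda_n$, and concluded that TRK is faster than RK \cite[Section 3.1]{LXZ}. We ask how far this conclusion can be strengthened.

The TRK rule is the two-row case of volume sampling \cite{DRVW}. Iterations with volume sampling have been analyzed by Rodomanov and Kropotov \cite{RK}, by Derezi\'nski and Yang \cite{DY}, and by Xiang, Xie and Zhang \cite{XXZ}. That line of work computes the expected projection, and for TRK it gives the factor
\begin{equation}\label{eq:known}
1-\frac{2\lambda_n(1-\lambda_n)}{1-\sum_i\lambda_i^2}\le 1-2\lambda_n .
\end{equation}
This suggests that one TRK step, which reads two rows, is always worth two RK steps. However, $1-\lambda_n$ is only an upper bound for RK. The mean error of RK decays like $(1-\lambda_n)^k$ along the last singular vector \cite{St}, and the true mean-square factor can be close to $(1-\lambda_n)^2$. Hence \eqref{eq:known} guarantees only that a TRK step is worth \emph{one} RK step. Exact expressions for the mean squared error of RK were given by Agaskar, Wang and Lu \cite{AWL} and by Bai and Wu \cite{BW}; see \cite{YD} for tight bounds on the cyclic method. The exact factor depends on fourth moments of the rows, and we know of no sharp comparison of the exact factors of RK and TRK.

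In this paper we give such a comparison. Let $1-\gamma_1$ and $1-\gamma_2$ be the exact mean-square factors of RK and TRK, and put
$$\sigma=1+\frac{\sqrt3}{2}=1.8660\ldots .$$
We prove that
\begin{equation}\label{eq:main}
1-\gamma_2\le(1-\gamma_1)^{\sigma}
\end{equation}
whenever $\gamma_1\le1/50$, which includes every matrix of rank at least $50$. We also show that no larger exponent is possible. The extremal systems have two nearly parallel rows, which carry the fraction $2-\sqrt3$ of $\|A\|_F^2$, and all their other rows are orthogonal. The proof of \eqref{eq:main} compares the second-moment operators of the two methods directly, without computing either factor. We do not prove \eqref{eq:main} for the remaining systems, which have rank below $50$ and an RK factor below $0.98$.

Section \ref{sec2} recalls the methods and their second-moment operators. Section \ref{sec3} proves the guarantees for TRK, TRKS and GTRK. Section \ref{sec4} contains the extremal examples, together with their extension to larger blocks, and Section \ref{sec5} summarizes the results.

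\section{Preliminaries}\label{sec2}
All errors $\bx_k-\bx_\star$ lie in the range of $A^*$, which we identify with $\mathbb C^n$. Let $u$ and $v$ be independent random unit vectors, each equal to $\ba_i^*/\|\ba_i\|_2$ with probability $w_i=\|\ba_i\|_2^2/\|A\|_F^2$. Write $c=|u^*v|$ and $s=\sqrt{1-c^2}$, and define
$$M=\E\,uu^*=\frac{A^*A}{\|A\|_F^2},\qquad p=\|M\|_F,\qquad \Delta=\E\,s^2=1-p^2>0 .$$
Thus $\tr M=1$ and $p^2\le\lambda_1\le p$.

Each method below draws a set of rows, independently at every step, and projects the iterate onto the solutions of the corresponding equations.
\begin{itemize}
\item RK \cite{SV} draws row $i$ with probability $w_i$.
\item GTRK \cite{W} draws $i$ with probability $w_i$, and then $j\ne i$ with probability $w_j/(1-w_i)$.
\item TRK \cite{LXZ} draws an ordered pair from the law of $(u,v)$ reweighted by $s^2/\Delta$.
\item TRKS \cite{LXZ} draws a uniform subset $\Gamma$ of $N$ rows, $2\le N\le m$, and applies the TRK rule inside $\Gamma$. If all rows in $\Gamma$ are parallel, we skip the step.
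\end{itemize}
In each case the error is multiplied by $I-P$, where $P$ is the orthogonal projector onto the span of the selected vectors $\ba_i^*$.

We give the Hermitian matrices the inner product $\langle X,Y\rangle=\tr(XY)$. The map
$$\Pi_PX=X-(I-P)X(I-P)$$
is an orthogonal projector on this space, and
\begin{equation}\label{eq:Pi}
\|\Pi_PX\|_F^2=2\|XP\|_F^2-\|PXP\|_F^2\ge\tr(X^2P).
\end{equation}
We write $\Pi_u$ and $\Pi_{uv}$ when $P$ projects onto $\mathrm{span}\{u\}$ and $\mathrm{span}\{u,v\}$, respectively. With $\alpha_u=u^*Xu$, we have $\|\Pi_uX\|_F^2=2\|Xu\|_2^2-\alpha_u^2$.

To each method we attach the self-adjoint operator $\cL=\E\,\Pi_P$, whose spectrum lies in $[0,1]$. Its smallest eigenvalue $\gamma$ is called the \emph{gap}. For RK and TRK,
$$\cL_1=\E\,\Pi_u,\qquad \cL_2=\Delta^{-1}\E\,[s^2\Pi_{uv}],$$
with gaps $\gamma_1$ and $\gamma_2$. The subscripts $G$ and $S$ refer to GTRK and TRKS. The next lemma, which is the lifting argument of \cite{AWL}, shows that $1-\gamma$ is the exact mean-square convergence factor.

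\begin{lemma}\label{lem:exact}
Let $E_k$ be the maximum of $\E\|\bx_k-\bx_\star\|_2^2$ over initial errors of norm one. Then
$$(1-\gamma)^k\le E_k\le\sqrt n\,(1-\gamma)^k .$$
\end{lemma}
\begin{proof}
The map $\Phi X=\E(I-P)X(I-P)=X-\cL X$ is self-adjoint, has norm $1-\gamma$, and preserves the semidefinite order. By independence, $E_k=\|\Phi^kI\|_2\le\|\Phi^kI\|_F\le\sqrt n(1-\gamma)^k$. Now take $X$ with $\Phi X=(1-\gamma)X$ and $\|X\|_2=1$. From $\pm X\preceq I$ we get $\pm(1-\gamma)^kX\preceq\Phi^kI$, which gives the lower bound.
\end{proof}

Accordingly, the \emph{speed-up} of a method over RK on the same system is
$$\su=\frac{\ln(1-\gamma)}{\ln(1-\gamma_1)},$$
with $\su=\infty$ if $\gamma=1$. It is the limiting ratio of the iteration counts as the tolerance on $E_k$ tends to zero. Since $-\ln(1-t)/t$ is increasing, $\su\ge\gamma/\gamma_1$ whenever $\gamma\ge\gamma_1$.

By \eqref{eq:Pi}, the gap is at least the smallest eigenvalue of $\E P$. The projector $P$ onto $\mathrm{span}\{u,v\}$ satisfies $s^2P=(uu^*-vv^*)^2$, so that $\E P=2(M-M^2)/\Delta$ for TRK. As $\lambda_n\le\lambda_i\le1-\lambda_n$, we recover the known bounds
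\begin{equation}\label{eq:first}
\gamma_1\ge\lambda_n,\qquad \Delta\gamma_2\ge2\lambda_n(1-\lambda_n).
\end{equation}
We also need upper bounds at both ends of the spectrum of $\cL_1$.

\begin{lemma}\label{lem:spec}
We have $\gamma_1\le\min\{1/n,\,2\lambda_n\}$. The largest eigenvalue $\Lambda$ of $\cL_1$ satisfies
$$\Lambda\le\max\{2p-p^2,\ \sqrt2\,p\}.$$
\end{lemma}
\begin{proof}
The quadratic form of $\cL_1$ is $\langle X,\cL_1X\rangle=2\tr(MX^2)-\E\alpha_u^2$. The first assertion follows by taking $X=I$, and then the projector onto an eigenvector of $M$ for $\lambda_n$.

Let $\|X\|_F=1$. For every real $\tau$ we have $\alpha_u^2\ge2\tau\alpha_u-\tau^2$, and therefore
\begin{equation}\label{eq:tau}
\langle X,\cL_1X\rangle\le2\tr\big(M(X^2-\tau X)\big)+\tau^2\le2p\|X^2-\tau X\|_F+\tau^2 .
\end{equation}
After a change of sign, $\xi=\|X\|_2$ is an eigenvalue of $X$. If $\xi^2\le1/2$, then $\tau=0$ gives the bound $\sqrt2\,p$.

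Otherwise put $\zeta=\sqrt{1-\xi^2}<\xi$, $D=(\xi-\zeta)^2\in(0,1]$ and $\tau=p(\xi-\zeta)$. The other eigenvalues of $X$ have modulus at most $\zeta$, and $\xi\zeta=(1-D)/2$. Hence
$$\|X^2-\tau X\|_F^2\le\xi^2(\xi-\tau)^2+\zeta^2(\zeta+\tau)^2=1-\tfrac12(1-D)^2-pD(3-D)+p^2D=:R(D).$$
Let $\kappa=\max\{2-p,\sqrt2\}$. By \eqref{eq:tau}, it suffices to show that $\psi(D)=(\kappa-pD)^2-4R(D)$ is nonnegative on $[0,1]$. This quadratic has leading coefficient $(2-p)^2-2$. If $\kappa=2-p$, then $\psi(D)=(\kappa^2-2)(1-D)^2\ge0$. If $\kappa=\sqrt2$, then $\psi$ is concave, $\psi(0)=0$, and $\psi(1)=(\sqrt2-p)^2-4(1-p)^2\ge0$.
\end{proof}

\section{Speed-up of two-dimensional randomized Kaczmarz-type methods}\label{sec3}
We first bound $\cL_2$ from below by quadratic polynomials in $\cL_1$. We then deduce the guarantee for TRK, and finally treat TRKS and GTRK.

\subsection{Comparison of the second-moment operators}
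The identity $s^2P=(uu^*-vv^*)^2$ belongs to the classical geometry of two subspaces \cite{H}. Its analogue $s^2\Pi_{uv}=(\Pi_u-\Pi_v)^2$ is false, and the following lemma controls the defect. We write $C_u=Xuu^*-uu^*X$.

\begin{lemma}\label{lem:pair}
Let $u,v$ be unit vectors, let $X$ be Hermitian, and set
$$\delta=\|\Pi_uX-\Pi_vX\|_F^2-s^2\|\Pi_{uv}X\|_F^2 .$$
Then
\begin{equation}\label{eq:defect}
-2|u^*Xv|^2\le\delta\le\frac{c^2}{2}\|C_u-C_v\|_F^2+c^2(\alpha_u^2+\alpha_v^2)-2|u^*Xv|^2
\end{equation}
and
\begin{equation}\label{eq:coarse}
\|\Pi_uX-\Pi_vX\|_F^2\le(1+c^2)\,s^2\|\Pi_{uv}X\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $u$ and $v$ are parallel, then $\delta$, its upper bound and both sides of \eqref{eq:coarse} vanish. Otherwise, multiply $v$ by a phase so that $u^*v=c=\cos\theta$ with $0<\theta\le\pi/2$. Choose an orthonormal basis whose first two vectors span the plane of $u$ and $v$, and in which
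$$u=(\cos\tfrac\theta2,-\sin\tfrac\theta2,0,\dots,0)^T,\qquad v=(\cos\tfrac\theta2,\sin\tfrac\theta2,0,\dots,0)^T .$$
Write
$$X=\begin{pmatrix}X_0&B^*\\B&X_2\end{pmatrix},\qquad X_0=\begin{pmatrix}t+x&y-\mathrm iz\\y+\mathrm iz&t-x\end{pmatrix},\qquad t,x,y,z\in\mathbb R .$$
Let $U$ and $V$ be the leading $2\times2$ blocks of $uu^*$ and $vv^*$. Then
$$U-V=-s\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \alpha_u=t+cx-sy,\quad\alpha_v=t+cx+sy,\quad u^*Xv=ct+x-\mathrm isz .$$
The matrix $\Pi_{uv}X$ is obtained from $X$ by replacing $X_2$ with zero, so
$$\|\Pi_{uv}X\|_F^2=2(t^2+x^2+y^2+z^2)+2\|B\|_F^2 .$$
The matrix $\Pi_uX-\Pi_vX$ has leading block $(2t-\alpha_v)(I-V)-(2t-\alpha_u)(I-U)$, lower left block $B(U-V)$, and zero trailing block. Since $\tr((I-U)(I-V))=c^2$, we get
$$\|\Pi_uX-\Pi_vX\|_F^2=2s^2\big[(t-cx)^2+(1+c^2)y^2\big]+2s^2\|B\|_F^2 .$$
Now \eqref{eq:coarse} follows from $(t-cx)^2\le(1+c^2)(t^2+x^2)$. Subtraction gives
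$$\delta=2s^2\big(c^2y^2-s^2x^2-2ctx-z^2\big).$$
In particular, $-\delta\le2s^2[(x+ct)^2+z^2]\le2|u^*Xv|^2$.

The leading block of $C_u-C_v$ is $X_0(U-V)-(U-V)X_0$, whose squared Frobenius norm is $8s^2(x^2+z^2)$. Hence the right-hand side of \eqref{eq:defect} is at least
$$4c^2s^2x^2+2c^2(t+cx)^2+2c^2s^2y^2-2(ct+x)^2-2s^2z^2 .$$
This expression equals $\delta$, because $c^2(t+cx)^2-(ct+x)^2=-2cs^2tx-s^2(1+c^2)x^2$.
\end{proof}

The upper bound in \eqref{eq:defect} has a form that can be averaged over $v$ using only $M$.

\begin{theorem}\label{thm:op}
For every matrix of rank $n\ge2$,
\begin{align}
\Delta\cL_2&\succeq(2-\lambda_1+\lambda_n)\cL_1-2\cL_1^2,\label{eq:I}\\
\Delta\cL_2&\succeq\tfrac89(2-\lambda_1)(\cL_1-\cL_1^2).\label{eq:II}
\end{align}
\end{theorem}
\begin{proof}
Fix a Hermitian $X$. Since $u$ and $v$ are independent,
\begin{equation}\label{eq:var}
\E\|\Pi_uX-\Pi_vX\|_F^2=2\,\E\|\Pi_uX-\cL_1X\|_F^2=2\langle X,(\cL_1-\cL_1^2)X\rangle .
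\end{equation}
For any matrix-valued function $F_u$ of $u$ we have $\E[c^2\tr(F_u^*F_v)]=\|\E[uu^*\otimes F_u]\|_F^2\ge0$. Also $\E[c^2\mid u]=u^*Mu$. Expanding the square, we obtain
\begin{equation}\label{eq:kernel}
\E\big[c^2\|F_u-F_v\|_F^2\big]\le2\,\E\big[(u^*Mu)\|F_u\|_F^2\big].
\end{equation}

Apply \eqref{eq:kernel} to $F_u=C_u$, for which $\|C_u\|_F^2=2(\|Xu\|_2^2-\alpha_u^2)$. When \eqref{eq:defect} is averaged, the terms containing $\alpha_u^2$ cancel, and we are left with
$$\E\,\delta\le2\,\E\tr(MK_u),\qquad K_u=\|Xu\|_2^2\,uu^*-(Xu)(Xu)^* .$$
The Hermitian matrix $K_u$ has rank at most two and trace zero. Its squared Frobenius norm is $2\mu_u^2$, where
$$\mu_u=\|Xu\|_2\sqrt{\|Xu\|_2^2-\alpha_u^2}.$$
Its nonzero eigenvalues, if any, are therefore $\pm\mu_u$, and $\tr(MK_u)\le(\lambda_1-\lambda_n)\mu_u$. The arithmetic--geometric mean inequality gives $2\mu_u\le2\|Xu\|_2^2-\alpha_u^2=\|\Pi_uX\|_F^2$. Thus
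$$\E\,\delta\le(\lambda_1-\lambda_n)\langle X,\cL_1X\rangle .$$
On the other hand, by \eqref{eq:var},
\begin{equation}\label{eq:Edelta}
\E\,\delta=2\langle X,(\cL_1-\cL_1^2)X\rangle-\Delta\langle X,\cL_2X\rangle .
\end{equation}
This proves \eqref{eq:I}.

Next, $(8-4c^2)(1+c^2)=9-(2c^2-1)^2\le9$, so \eqref{eq:coarse} yields
$$s^2\|\Pi_{uv}X\|_F^2\ge\tfrac19(8-4c^2)\|\Pi_uX-\Pi_vX\|_F^2 .$$
Apply \eqref{eq:kernel} to $F_u=\Pi_uX-\cL_1X$. Together with $u^*Mu\le\lambda_1$ and \eqref{eq:var}, it gives
$$\E\big[c^2\|\Pi_uX-\Pi_vX\|_F^2\big]\le2\lambda_1\langle X,(\cL_1-\cL_1^2)X\rangle .$$
Averaging the preceding inequality now proves \eqref{eq:II}.
\end{proof}

\subsection{The two-dimensional randomized Kaczmarz method}
To pass from operators to gaps we use the following fact. If $b\ge0$, then
\begin{equation}\label{eq:rule}
\Delta\cL_2\succeq a\cL_1-b\cL_1^2\quad\text{and}\quad b(\Lambda+\gamma_1)\le a\quad\Longrightarrow\quad\Delta\gamma_2\ge\gamma_1(a-b\gamma_1).
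\end{equation}
Indeed, $(at-bt^2)-(a\gamma_1-b\gamma_1^2)=(t-\gamma_1)(a-b(t+\gamma_1))\ge0$ for $\gamma_1\le t\le\Lambda$.

\begin{theorem}\label{thm:spectral}
Every matrix of rank $n\ge2$ satisfies $\gamma_2/\gamma_1\le(2+2\lambda_1)/\Delta$. If $\gamma_1\le(1-p/2)(1-2p)$, then also
\begin{equation}\label{eq:spectral}
\frac{\gamma_2}{\gamma_1}\ge\frac{2-\lambda_1+\lambda_n-2\gamma_1}{\Delta}.
\end{equation}
\end{theorem}
\begin{proof}
Take $X$ with $\cL_1X=\gamma_1X$ and $\|X\|_F=1$. Then
$$\E|u^*Xv|^2=\E\,(Xu)^*M(Xu)\le\lambda_1\E\|Xu\|_2^2\le\lambda_1\gamma_1 .$$
By \eqref{eq:Edelta} and the lower bound in \eqref{eq:defect}, $\Delta\gamma_2\le2\gamma_1+2\lambda_1\gamma_1$.

The additional hypothesis forces $p<1/2$. Lemma \ref{lem:spec} then gives $\Lambda+\gamma_1\le2p-p^2+\gamma_1\le1-p/2$. Since $\lambda_1\le p$, we may apply \eqref{eq:rule} to \eqref{eq:I}.
\end{proof}

\begin{remark}
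Both $p^2$ and $\gamma_1$ are at most $\lambda_1=\|A\|_2^2/\|A\|_F^2$. Hence $\su_2=2+O(\lambda_1)$ as $\lambda_1\to0$, uniformly over all matrices. A speed-up noticeably different from $2$ requires a singular value that carries a noticeable part of $\|A\|_F^2$.
\end{remark}

We can now prove the main guarantee.

\begin{theorem}\label{thm:main}
Suppose that $\gamma_1\le1/50$; this holds if $n\ge50$ or $\lambda_n\le1/100$. Then
$$\su_2\ge\sigma=1+\frac{\sqrt3}2 .$$
Consequently, $E_k^{\rm TRK}\le\sqrt n\,E^{\rm RK}_{\lfloor\sigma k\rfloor}$ for every $k\ge0$.
\end{theorem}
\begin{proof}
The sufficient conditions come from Lemma \ref{lem:spec}, and the last assertion comes from Lemma \ref{lem:exact}. Since $1<\sigma<2$ and $\sigma(\sigma-1)/2>0.8$, Taylor's theorem gives $1-(1-\gamma_1)^\sigma\le\sigma\gamma_1-0.8\gamma_1^2$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\gamma_2/\gamma_1\ge\sigma-0.8\gamma_1 .
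\end{equation}
We distinguish four ranges of $p$. The constant $\sigma$ is determined by the first.

\emph{Case 1: $p\le0.48$.} Here $(1-p/2)(1-2p)\ge0.0304$, so \eqref{eq:spectral} applies. With $\lambda_n\ge\gamma_1/2$ it gives
$$\Delta\gamma_2/\gamma_1\ge2-\lambda_1-1.5\gamma_1 .$$
By the Cauchy--Schwarz inequality and $\gamma_1\le1/n$, we have $\sum_{i\ge2}\lambda_i^2\ge\gamma_1(1-\lambda_1)^2$. As $\sigma-0.8\gamma_1\ge1.85$, it follows that
$$\Delta(\sigma-0.8\gamma_1)\le(\sigma-0.8\gamma_1)(1-\lambda_1^2)-1.85\gamma_1(1-\lambda_1)^2 .$$
Put $\lambda_*=2-\sqrt3$. For all $\lambda$ we have the identity
\begin{equation}\label{eq:square}
2-\lambda-\sigma(1-\lambda^2)=\sigma(\lambda-\lambda_*)^2 .
\end{equation}
Subtracting the two estimates, we get
\begin{align*}
\Delta\big(\gamma_2/\gamma_1-\sigma+0.8\gamma_1\big)&\ge\sigma(\lambda_1-\lambda_*)^2+\gamma_1(1.15-3.7\lambda_1+1.05\lambda_1^2)\\
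&\ge\sigma(\lambda_1-\lambda_*)^2+\gamma_1(1-3\lambda_1),
\end{align*}
because $0.15-0.7\lambda+1.05\lambda^2$ has negative discriminant. The last line is nonnegative if $\lambda_1\le1/3$. If $\lambda_1>1/3$, it is nonnegative since
$$\sigma(\lambda_1-\lambda_*)^2\ge\sigma(\tfrac13-\lambda_*)(\lambda_1-\tfrac13)\ge0.12(\lambda_1-\tfrac13)\ge\gamma_1(3\lambda_1-1).$$

\emph{Case 2: $0.48\le p\le2-\sqrt2$.} Put $d=p-0.48\in[0,0.106]$ and $\omega=1-9d\in[0,1]$. Both $\cL_1$ and $\cL_1-\cL_1^2$ are positive semidefinite. We may thus replace $\lambda_1$ by $p$ and $\lambda_n$ by $0$ in \eqref{eq:I} and \eqref{eq:II}. Combining the two with weights $\omega$ and $1-\omega$ gives $\Delta\cL_2\succeq a\cL_1-b\cL_1^2$, where
$$a=(2-p)(1.48-p),\qquad b=a+\omega p=2-5.84d-8d^2\in[2-7d,\,2].$$
We have $\omega p\le0.48-3.32d$, and Lemma \ref{lem:spec} gives $1-\Lambda-\gamma_1\ge(1-p)^2-0.02\ge0.25-1.04d>0$. Hence
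\begin{align*}
a-b(\Lambda+\gamma_1)&=b(1-\Lambda-\gamma_1)-\omega p\\
&\ge(2-7d)(0.25-1.04d)-0.48+3.32d=0.02-0.51d+7.28d^2>0,
\end{align*}
the discriminant being negative. So \eqref{eq:rule} applies. Using $b\le2$ and $\Delta\ge0.65$, we obtain
$$\Delta\big(\gamma_2/\gamma_1-\sigma+0.8\gamma_1\big)\ge a-\sigma\Delta-1.5\gamma_1\ge(1+\sigma)p^2-3.48p+2.93-\sigma .$$
This is positive because $3.48^2<12.12<4(1+\sigma)(2.93-\sigma)$.

\emph{Case 3: $2-\sqrt2\le p\le0.69$.} Now $\Lambda\le\sqrt2\,p<0.98$, so $\Lambda+\gamma_1\le1$ and \eqref{eq:rule} applies to \eqref{eq:II}. The function $(2-p)/(1-p^2)$ increases on $[\lambda_*,1)$ and exceeds $2.15$ at $2-\sqrt2$. Therefore
$$\frac{\gamma_2}{\gamma_1}\ge\frac89\,(1-\gamma_1)\,\frac{2-p}{1-p^2}\ge\frac89\cdot0.98\cdot2.15>1.87>\sigma .$$

\emph{Case 4: $p\ge0.69$.} For every $p$, \eqref{eq:first} and $\gamma_1/2\le\lambda_n\le1/2$ give
\begin{equation}\label{eq:easy}
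\Delta\gamma_2\ge\gamma_1(1-\gamma_1/2)\ge0.99\gamma_1 .
\end{equation}
In this case $\Delta\le0.5239$, so $\gamma_2/\gamma_1>1.88>\sigma$.

Thus \eqref{eq:goal} holds in all cases.
\end{proof}

\subsection{Simple random sampling and the two-subspace method}
The analysis of TRKS in \cite{LXZ} takes certain sample averages to be close to their population values. For rows of equal norm, the next theorem needs no such assumption, and its error term does not depend on $m$.

\begin{theorem}\label{thm:trks}
Suppose that all rows of $A$ have the same norm and that $\gamma_1\le1/50$. Then TRKS with sample size $N$ satisfies $\su_S\ge\sigma-16/N$.
\end{theorem}
\begin{proof}
Let $s_{ij}$ be the sine of the angle between rows $i$ and $j$, so that $\sum_{i,j}s_{ij}^2=m^2\Delta$. Put $W=\sum_{i,j\in\Gamma}s_{ij}^2$. Two given distinct rows $i,j$ lie in $\Gamma$ with probability $\eta=N(N-1)/(m(m-1))$.

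Condition on this event. The sample contains $4N-6$ ordered pairs of distinct indices that meet $\{i,j\}$, and each pair disjoint from $\{i,j\}$ lies in $\Gamma$ with probability at most $\eta$. So the conditional mean of $W$ is at most $4N-6+\eta m^2\Delta$. By Jensen's inequality, TRKS selects the ordered pair $(i,j)$ with probability at least
$$\frac{\eta s_{ij}^2}{4N-6+\eta m^2\Delta}\ge\frac{s_{ij}^2}{m^2(\Delta+4/N)} .$$
It follows that $(\Delta+4/N)\cL_S\succeq\Delta\cL_2$, and hence $\gamma_S\ge\Delta\gamma_2/(\Delta+4/N)$.

Let $\varphi=1-(1-\gamma_1)^\sigma\le\sigma\gamma_1$. We conclude that $\gamma_S\ge\varphi/(1+8/N)$, by Theorem \ref{thm:main} if $\Delta\ge1/2$ and by \eqref{eq:easy} if $\Delta<1/2$. Since $\varphi/(1-\varphi)\le2\gamma_1$, the mean value theorem gives
$$-\ln(1-\gamma_S)\ge-\ln(1-\varphi)-\frac8N\,\frac{\varphi}{1-\varphi}\ge-\sigma\ln(1-\gamma_1)-\frac{16\gamma_1}{N}.$$
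It remains to divide by $-\ln(1-\gamma_1)\ge\gamma_1$.
\end{proof}

Without the weight $s^2$, the speed-up cannot fall much below $2$ when the rank is large.

\begin{theorem}\label{thm:gtrk}
For every matrix of rank $n\ge2$, GTRK satisfies $\su_G\ge2-4\gamma_1\ge2-4/n$.
\end{theorem}
\begin{proof}
GTRK can be run by drawing two rows independently and redrawing the second until its index differs from the first. This can only enlarge the selected span, so $\cL_G\succeq\E\,\Pi_{uv}\succeq\cL_1$. As $(1+c^2)s^2\le1$, relations \eqref{eq:coarse} and \eqref{eq:var} also give $\cL_G\succeq2(\cL_1-\cL_1^2)$.

Since $\gamma_1\le1/2$, we may combine these bounds into $\cL_G\succeq f(\cL_1)$, where
$$f(t)=2\gamma_1t+2(1-2\gamma_1)(t-t^2).$$
The function $f$ is concave, with $f(\gamma_1)=2\gamma_1(1-2\gamma_1+2\gamma_1^2)$ and $f(1)=2\gamma_1$. Therefore $\su_G\ge\gamma_G/\gamma_1\ge2-4\gamma_1$.
\end{proof}

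\section{Extremal examples}\label{sec4}
In this section we show that $\sigma$ is optimal. All convergence factors are obtained in closed form.

\begin{example}\label{ex}
Let $n\ge3$ and $0<\theta<\pi/2$, and let $q_1,\dots,q_{n-1}$ be positive numbers with sum one. Let $A$ be the nonsingular real $n\times n$ matrix with rows
$$\ba_1=\sqrt{q_1/2}\;\mathbf e_1^T,\qquad \ba_n=\sqrt{q_1/2}\,(\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_n)^T,\qquad \ba_i=\sqrt{q_i}\,\mathbf e_i^T\quad(1<i<n).$$
The eigenvalues of $M$ are $q_1(1\pm\cos\theta)/2$ and $q_2,\dots,q_{n-1}$, and
$$\Delta=1-\sum_iq_i^2+\tfrac12q_1^2\sin^2\theta .$$

Consider any sampling rule that treats rows $1$ and $n$ symmetrically. Let $\pi_1$ be the probability that it selects row $1$ but not row $n$, and let $\pi_0$ be the probability that it selects both. Let $\nu_i$ be the probability that it selects row $i$. We claim that its gap is
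\begin{equation}\label{eq:gapex}
\gamma=\min\{\pi_1\sin^2\theta+\pi_0,\ \nu_2,\dots,\nu_{n-1}\}.
\end{equation}

Every projection preserves the plane $H=\mathrm{span}\{\mathbf e_1,\mathbf e_n\}$ and each remaining coordinate axis. For $1<i<n$, the mean square of the $i$-th coordinate of the error is multiplied by $1-\nu_i$ at each step.

Suppose that the component of the error in $H$ is orthogonal to one of the rows $1$ and $n$. With probability $\pi_1$ it is made orthogonal to the other one, and its squared norm is multiplied by $\cos^2\theta$. With probability $\pi_0$ it is annihilated. Otherwise it is unchanged. Its mean square is thus multiplied by exactly $1-\pi_1\sin^2\theta-\pi_0$ at every step.

A general vector in $H$ reaches this position as soon as row $1$ or row $n$ is selected. The probability that this has not happened after $k$ steps is $(1-2\pi_1-\pi_0)^k$, which decays at least as fast. Now \eqref{eq:gapex} follows from Lemma \ref{lem:exact}.

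For RK and TRK the probabilities are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\pi_1$ & $\pi_0$ & $\nu_i$\\ \hline
RK & $q_1/2$ & $0$ & $q_i$\\ \hline
TRK & $q_1(1-q_1)/\Delta$ & $q_1^2\sin^2\theta/(2\Delta)$ & $2q_i(1-q_i)/\Delta$\\ \hline
\end{tabular}
\end{center}
For all sufficiently small $\theta$, the first term in \eqref{eq:gapex} is the minimum, and
\begin{equation}\label{eq:ratio}
\gamma_1=\frac{q_1\sin^2\theta}{2},\qquad\gamma_2=\frac{2-q_1}{\Delta}\,\gamma_1,\qquad\lim_{\theta\to0}\su_2=\frac{2-q_1}{1-\sum_iq_i^2}.
\end{equation}
If $q_1$ is the largest weight, this limit equals that of the right-hand side of \eqref{eq:spectral}. So \eqref{eq:spectral} is asymptotically attained for every limiting spectrum $(q_1,\dots,q_{n-1},0)$ with $\sum_iq_i^2<1/4$.
\end{example}

\begin{theorem}\label{thm:sharp}
Let $\sigma_n$ be the infimum of $\su_2$ over all matrices of rank $n$. For $n\ge50$,
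\begin{equation}\label{eq:sharp}
\sigma\le\sigma_n\le\sigma\Big(1-\frac1{\sqrt3\,(n-2)}\Big)^{-1}.
\end{equation}
The same bounds hold for the infimum over real nonsingular matrices, and for the infimum over real matrices with pairwise nonparallel rows of norm one. In particular, the infimum of $\su_2$ over all matrices of rank at least $50$ is exactly $\sigma$.

Moreover, the infimum of $\su_S$ over matrices of rank at least $50$ with at least $N$ rows, all of equal norm, tends to $\sigma$ as the sample size $N$ tends to infinity.
\end{theorem}
\begin{proof}
The lower bounds are Theorems \ref{thm:main} and \ref{thm:trks}. In Example \ref{ex}, take $q_1=\lambda_*=2-\sqrt3$ and $q_i=(1-\lambda_*)/(n-2)$ for $i\ge2$. By \eqref{eq:square}, $2-\lambda_*=\sigma(1-\lambda_*^2)$. Also $(1-\lambda_*)/(1+\lambda_*)=1/\sqrt3$. The limit in \eqref{eq:ratio} is therefore the upper bound in \eqref{eq:sharp}.

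The operators $\cL_1$ and $\cL_2$ depend only on the law of $u$. They are continuous in the weights and directions of the rows, because the factor $s^2$ vanishes where $\Pi_{uv}$ is discontinuous. We may thus approximate the weights by rationals, replace each row by the corresponding number of copies of norm one, and perturb these copies so that no two are parallel. The change in the speed-up can be made arbitrarily small.

Finally, fix $\varepsilon>0$ and a matrix of rank at least $50$ with rows of equal norm and $\su_2<\sigma+\varepsilon$. Stack $N$ copies of it, which changes neither $\cL_1$ nor $\cL_2$. As $N\to\infty$, the proportion of each original row in a sample of size $N$ converges in probability to its proportion in the matrix. Hence $\cL_S\to\cL_2$, and $\su_S<\sigma+\varepsilon$ for all large $N$.
\end{proof}

\begin{remark}
For $n=50$, $100$ and $1000$, the upper bound in \eqref{eq:sharp} is below $1.889$, $1.878$ and $1.868$. Theorem \ref{thm:gtrk} guarantees $1.92$, $1.96$ and $1.996$ for GTRK. Since the first bound decreases in $n$ and the second increases, TRK has a strictly smaller worst-case speed-up than GTRK for every rank $n\ge50$.
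\end{remark}

The same example shows that the loss grows with the block size. In $\ell$-row volume sampling, a set $J$ of $\ell$ rows is drawn with probability proportional to $\det(A_JA_J^*)$, where $A_J$ is the corresponding submatrix. The lower bound in the next theorem is a direct consequence of the known formula for $\E P$ \cite{RK,XXZ}; the example shows that it is asymptotically optimal.

\begin{theorem}\label{thm:block}
Let $\ell\ge2$. The infimum $\sigma^{(\ell)}$ of the speed-up of $\ell$-row volume sampling, over all matrices of rank at least $\ell$, satisfies
$$\frac\ell2\le\sigma^{(\ell)}\le\frac{\ell^2-\ell+2+2(\ell-1)\sqrt{\ell+1}}{2\ell}\le\frac\ell2+\sqrt\ell .$$
\end{theorem}
\begin{proof}
Let $e_j$ be the $j$-th elementary symmetric polynomial in $\lambda_1,\dots,\lambda_n$, and let $e_j^{(i)}$ be the same polynomial with $\lambda_i$ omitted. The eigenvalues of $\E P$ are
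$$\lambda_ie_{\ell-1}^{(i)}/e_\ell=1-e_\ell^{(i)}/e_\ell .$$
This formula follows by differentiating at $G=I$ the identity that expresses $\sum_J\det(A_JGA_J^*)$ as the $\ell$-th elementary symmetric function of the eigenvalues of $A^*AG$. The smallest value occurs at $i=n$. It is at least $\ell\lambda_n$, since $\ell e_\ell=\sum_i\lambda_ie_{\ell-1}^{(i)}\le e_{\ell-1}^{(n)}$. By \eqref{eq:Pi} and Lemma \ref{lem:spec}, the gap is at least $\ell\gamma_1/2$, which proves the lower bound.

In Example \ref{ex}, take $n\ge\ell+2$, $q_1=q$ and equal remaining weights. Put $T_j=\binom{n-2}{j}\big(\frac{1-q}{n-2}\big)^j$. Then
$$\pi_1=\frac{qT_{\ell-1}}{2Z},\qquad\pi_0=\frac{q^2\sin^2\theta\,T_{\ell-2}}{4Z},\qquad Z=T_\ell+qT_{\ell-1}+\tfrac14q^2\sin^2\theta\,T_{\ell-2}.$$
As $\theta\to0$, the $\nu_i$ stay bounded away from zero, and by \eqref{eq:gapex} the speed-up tends to $(T_{\ell-1}+\frac q2T_{\ell-2})/(T_\ell+qT_{\ell-1})$. As $n\to\infty$ we have $T_j\to(1-q)^j/j!$, and this ratio tends to
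$$\frac{\ell(1+r)\big(2+(\ell-1)r\big)}{2(1+\ell r)},\qquad r=\frac q{1-q}.$$
Choosing $1+\ell r=\sqrt{\ell+1}$ gives the stated upper bound. The last inequality follows from $\ell\ge2$ and $(\ell-1)^2(\ell+1)\le\ell^3$.
\end{proof}

\section{Conclusions}\label{sec5}
We have compared the exact mean-square convergence factors of one-row and two-row Kaczmarz methods on the same consistent system. The findings are the following.
\begin{itemize}
\item On matrices of rank at least $50$, the conclusion of \cite{LXZ} that TRK is faster than RK can be improved to a speed-up of $1+\sqrt3/2$, and no further.
\item On such matrices with rows of equal norm, TRKS with sample size $N$ has speed-up at least $1+\sqrt3/2-16/N$. This is optimal as $N\to\infty$.
\item GTRK has speed-up at least $2-4/n$. For $n\ge50$, weighting the pairs by their squared area thus lowers the worst-case speed-up.
\item With blocks of $\ell$ rows, the worst-case speed-up of volume sampling is $\ell/2+O(\sqrt\ell)$.
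\end{itemize}
Two questions remain open: whether Theorem \ref{thm:main} holds without the condition $\gamma_1\le1/50$, and whether the first upper bound in Theorem \ref{thm:block} is exact for $\ell\ge3$.

\begin{thebibliography}{99}
\bibitem{AWL} A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, in Proc. IEEE GlobalSIP, 2014, pp. 389--393.
\bibitem{BW} Z.-Z. Bai and W.-T. Wu, On convergence rate of the randomized Kaczmarz method, Linear Algebra Appl., 553 (2018), pp. 252--269.
\bibitem{DY} M. Derezi\'nski and J. Yang, Solving dense linear systems faster than via preconditioning, in Proc. 56th ACM Symposium on Theory of Computing, 2024.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput., 2 (2006), pp. 225--247.
\bibitem{H} P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc., 144 (1969), pp. 381--389.
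\bibitem{K} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355--357.
\bibitem{LXZ} T. Li, M.-L. Xiao and X.-F. Zhang, Two-dimensional greedy randomized Kaczmarz methods for solving large-scale linear systems, arXiv:2506.20940, 2025.
\bibitem{NW} D. Needell and R. Ward, Two-subspace projection method for coherent overdetermined systems, J. Fourier Anal. Appl., 19 (2013), pp. 256--269.
\bibitem{RK} A. Rodomanov and D. Kropotov, A randomized coordinate descent method with volume sampling, SIAM J. Optim., 30 (2020), pp. 1878--1904.
\bibitem{St} S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 608--615.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl., 15 (2009), pp. 262--278.
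\bibitem{W} W.-T. Wu, On two-subspace randomized extended Kaczmarz method for solving large linear least-squares problems, Numer. Algorithms, 89 (2022), pp. 1--31.
\bibitem{XXZ} R. Xiang, J. Xie and Q. Zhang, Randomized block Kaczmarz with volume sampling: momentum acceleration and efficient implementation, arXiv:2503.13941, 2025.
\bibitem{YD} R. Yu and J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034, 2026.
\end{thebibliography}

\end{document}
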